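# The Upload Complexity of Innovation-Triggered Confederated Learning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In confederated learning (CFL), networked servers train a model on data held by $n$ users, and the main cost is the number of gradients the users upload. Conditionally-triggered user selection lets a user upload only when its gradient innovation has a large norm. We study how much any deterministic rule of this kind can save in the worst case, allowing arbitrary thresholds, reference gradients and server updates. For least squares with condition number $\kappa$, we prove that $\Theta((n\kappa^{1/4}+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ uploads are necessary and sufficient for accuracy $\epsilon$. The saving over accelerated gradient descent with full uploads is therefore of order $\min\{n,\kappa\}^{1/4}$, the square root of what random selection saves. For general convex losses, the term $n\kappa^{1/4}$ in the lower bound rises to $n\kappa^{1/3}$. If only the global loss is convex, as in the analysis of CFL-SAGA, no such rule saves more than a constant factor.

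## I. Introduction

Federated learning trains a model without collecting the users' data. Users send gradients instead, and these uploads often dominate the cost of training. CFL [2] enlarges the user population by connecting several servers, each with its own users, which makes it more important to keep uploads few.

One approach is to let the data decide who uploads. Wang, Fang, Li and Eldar [1] proposed CFL-SAGA, whose conditionally-triggered user selection (CTUS) admits a user when its *innovation*, the change in its gradient, is large in norm. They proved linear convergence and showed, under additional assumptions, that some users skip uploads with positive probability. They also argued that large innovations are more informative than randomly chosen ones, and observed large savings in experiments. Similar triggers drive the lazily aggregated gradient (LAG) method [3], which provably improves on gradient descent when the users' smoothness constants are very unequal. Richtárik et al. [4] sharpened its convergence theory and pointed out the lack of estimates of how often such triggers fire.

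For selection without triggers, the worst case is well understood. Per digit of accuracy, accelerated gradient descent needs $O(n\sqrt\kappa)$ uploads [5], and deterministic selection cannot do better [6]. Random selection needs $O(n+\sqrt{n\kappa})$ uploads for convex losses [7], [8]. Triggers escape the lower bound of [6], because silent users also convey information.

In this paper, we locate innovation triggers between these two benchmarks. We prove a lower bound that holds even if the servers learn every innovation norm for free. We then construct a triggered method that attains it on quadratic losses, up to an absolute constant. To our knowledge, this is the first tight upload bound for this family of triggers. It shows that they can be polynomially better than full uploading, and must be polynomially worse than random selection.

Section II sets up the model and Section III relates it to earlier selection rules. Section IV describes the method and Section V states the two theorems, which are proved in Sections VI and VII. Section VIII shows that a different triggering score removes the loss. Section IX concludes.

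## II. Problem Formulation

### A. CFL Framework

We number the users of all servers $j=1,\dots,n$ and consider

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n f_j(x). \tag{1}$$

The minimizer is $x^*$ and the minimum is $f^*$. A point $\hat x$ is *$\epsilon$-accurate* if $f(\hat x)-f^*\le\epsilon(f(0)-f^*)$. As in [1], the cost is the number of user-to-server uploads. Communication among servers is not charged, so we treat the connected server network as one coordinator.

### B. Function and Protocol Assumptions

Each $\nabla f_j$ is $L$-Lipschitz, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We use three classes $\mathcal Q\subset\mathcal C\subset\mathcal G$:

- In $\mathcal Q$, every $f_j$ is a convex quadratic, as in least squares.
- In $\mathcal C$, every $f_j$ is convex.
- In $\mathcal G$, nothing further is assumed.

The analysis in [1] does not require the users' losses to be convex. If every server has $P$ users, dividing the losses of an instance of $\mathcal G$ by $P$ gives an instance satisfying the assumptions of [1], with the same $f$, $L$ and $\mu$.

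**Definition 1.** An *innovation-triggered protocol* with budgets $(T,U)$ runs for at most $T$ iterations and makes at most $U$ uploads. Iteration $t$ has three steps.

1. The coordinator broadcasts a point $x_t$, and each user computes $g_j^t=\nabla f_j(x_t)$.
2. For every $j$, the coordinator learns the Gram matrix $[\langle g_j^a,g_j^b\rangle]_{a,b\le t}$ at no cost.
3. The coordinator selects any set of users. Each makes one upload, which may contain all of $g_j^1,\dots,g_j^t$.

The points, the selected sets and the output are arbitrary deterministic functions of the information received.

Step 2 is equivalent to revealing the norm of every linear combination of a user's own gradients. We write $U^*(\mathcal F,\epsilon)$ for the least $U$ that permits $\epsilon$-accuracy on the class $\mathcal F$ in every dimension, with some $T$ independent of the dimension.

## III. Overview of Existing Selection Rules

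### A. Triggered Selection

CTUS and LAG select user $j$ when

$$\|\nabla f_j(x)-\nabla f_j(x')\|>\theta, \tag{2}$$

where $x'$ is an earlier point. In CTUS, $\theta$ is proportional to the disagreement between a server and its neighbors. In LAG, it is computed from recent model changes.

Definition 1 covers (2) for any thresholds the servers can compute, whether $x'$ is the previous point or the point of the last upload. It also covers selecting the largest innovations or the largest gradients. In particular, it contains CFL-SAGA with one mini-batch per user, for every graph, stepsize and triggering parameter: the servers' models are broadcast one after another. It does not cover random sampling, local training steps, or triggers that inspect loss values or individual coordinates.

### B. Selection Without Triggers

Nesterov's method [5] with full uploads is $\epsilon$-accurate on $\mathcal G$ after $O(n\sqrt\kappa\log(2/\epsilon))$ uploads. Woodworth and Srebro [6, Theorem 4] showed that deterministic methods need $\Omega(n\sqrt\kappa\log(1/(\kappa\epsilon)))$ component queries, even for quadratics. In their instance, the queried users lack the term that reveals the next direction. An innovation test detects this absence, so their argument does not apply to Definition 1.

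With random selection, $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ uploads suffice in expectation on $\mathcal C$ [7], [8]. On $\mathcal G$, the corresponding bound is $O((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon))$ [9].

## IV. Proposed Algorithm

### A. Summary of Algorithm

Consider an instance of $\mathcal Q$ with Hessians $H_j$, and let $H=\frac1n\sum_jH_j$. Put

$$m=\min\{n,\kappa\},\quad \gamma=\frac1L\sqrt{\frac m{2n}},\quad A_j=\gamma H_j,\quad \Pi=I+\sum_jA_j^2,\quad \bar L=\frac L{\sqrt{2m}}. \tag{3}$$

Note that $\|A_j\|^2\le1/2$. We write $\|u\|_\Pi^2=\langle u,\Pi u\rangle$.

The inner routine solves $\Pi u=\xi$ approximately. Its state is $(u,p_1,\dots,p_n)$, with the associated quantities

$$\Delta_j=A_ju-p_j,\qquad E=\|u\|^2+\sum_j\|p_j\|^2 .$$

To *refresh* user $j$ is to set, simultaneously, $p_j\leftarrow p_j+\Delta_j$ and $u\leftarrow u-A_j\Delta_j$. Ties below are broken by index.

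**Algorithm 1: $\mathrm{Solve}(\xi)$.** Start from $u=\xi$, $p_j=0$ for all $j$, and $\mathcal S=\emptyset$. For $\sigma=1,\dots,n$:

1. Add to $\mathcal S$ the user outside $\mathcal S$ with the largest $\|\Delta_j\|$, and refresh it.
2. While some $j\in\mathcal S$ has $\|\Delta_j\|^2>E/(17\sigma)$, refresh one such user.

Return $u$.

**Algorithm 2.** Let $K=\lceil\sqrt{120\bar L/\mu}\,\rceil$, $\alpha_k=k/(20\bar L)$ and $\theta_k=2/(k+1)$. Run $\lceil\log_2(1/\epsilon)\rceil$ epochs. The first starts from $x^0=0$, and each later one starts from the preceding $x^K$. An epoch sets $z^0=x^0$ and, for $k=1,\dots,K$, computes:

1. $y^k=(1-\theta_k)x^{k-1}+\theta_kz^{k-1}$;
2. $\xi^k=\Pi(x^0-z^{k-1})-\sum_{i\le k}\alpha_i\nabla f(y^i)$;
3. $z^k=z^{k-1}+\mathrm{Solve}(\xi^k)$;
4. $x^k=(1-\theta_k)x^{k-1}+\theta_kz^k$.

The output is the last $x^K$.

These steps fit Definition 1. The coordinator first broadcasts $0$. Let $u_j$ be the value of $u$ just before user $j$'s latest refresh, initially $0$. Then $p_j=A_ju_j$, and

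$$\Delta_j=\gamma(\nabla f_j(u)-\nabla f_j(u_j)),\qquad A_j\Delta_j=\gamma(\nabla f_j(\Delta_j)-\nabla f_j(0)).$$

Thus every test concerns an innovation norm, as in (2), and a refresh takes two broadcasts and two uploads. In the same way, a product with $\Pi$ takes $2n$ uploads. Each upload is a single vector.

### B. Rationale Behind the Method

The innovation caused by a step $u$ has squared norm $\langle u,H_j^2u\rangle$. A norm trigger therefore ranks users by the squared Hessians. It is well suited to the system $\Pi u=\xi$, which it solves to constant relative accuracy with $O(n)$ uploads. Used as a preconditioner for $H$, the matrix $\Pi$ reduces the condition number to $O(\kappa/\sqrt m)$. Acceleration turns this into a saving of $m^{1/4}$.

### C. Discussions

A refresh is a greedy version of a dual coordinate step [11]. Our estimate for the growing set $\mathcal S$ follows the analysis of fully corrective greedy selection [12]. Algorithm 2 is an inexact form of accelerated dual averaging [13].

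The method is designed to settle the order of the upload count. It admits users one at a time, coordinates the servers after each refresh, and uses free scalar reports. Its constants have not been optimized.

## V. Complexity Results

**Theorem 1.** *Let $n\ge10$ and $\kappa\ge20$. Put $m=\min\{n,\kappa\}$ for $\mathcal Q$, $m=\min\{n,\kappa^{2/3}\}$ for $\mathcal C$, and $m=1$ for $\mathcal G$. Suppose that an innovation-triggered protocol with budgets $(T,U)$ is $\epsilon$-accurate on the class in a dimension $d\ge T+2U+n\sqrt\kappa$. Then*

$$U\ge\frac n{10}\left(\frac{\sqrt\kappa}{13\,m^{1/4}}\ln\frac1{16\epsilon}-1\right). \tag{4}$$

**Theorem 2.** *Let $m=\min\{n,\kappa\}$ and $0<\epsilon<1$. In every dimension, Algorithm 2 is $\epsilon$-accurate on $\mathcal Q$, with*

$$U\le2200\,\frac{n\sqrt\kappa}{m^{1/4}}\left\lceil\log_2\frac1\epsilon\right\rceil,\qquad T\le2U. \tag{5}$$

For $n\ge10$, $\kappa\ge20$ and $\epsilon\le10^{-7}$, the theorems and Section III-B give the following comparison. A factor $\log(1/\epsilon)$ is omitted throughout.

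| Class | Full uploads | Best innovation trigger, $U^*$ | Random selection |
|---|---|---|---|
| $\mathcal Q$ | $O(n\sqrt\kappa)$ | $\Theta(n\kappa^{1/4}+n^{3/4}\sqrt\kappa)$ | $O(n+\sqrt{n\kappa})$ |
| $\mathcal C$ | $O(n\sqrt\kappa)$ | $\Omega(n\kappa^{1/3}+n^{3/4}\sqrt\kappa)$ | $O(n+\sqrt{n\kappa})$ |
| $\mathcal G$ | $O(n\sqrt\kappa)$ | $\Theta(n\sqrt\kappa)$ | $O(n+n^{3/4}\sqrt\kappa)$ |

In the first row, the cost of the best trigger is the geometric mean of the other two entries. The second row shows that quadratics are not the hardest convex losses when users are numerous. The third shows that, under the assumptions of [1], no redesign within Definition 1 improves on accelerated full uploading by more than a constant. These are worst-case statements and do not contradict the experiments in [1].

Some condition on the dimension is unavoidable. On $\mathcal Q$, the Gram matrices from $d+1$ broadcasts determine every $H_j^2$, hence every $H_j$. After that, $n$ uploads give $x^*$ exactly.

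## VI. Proof of Theorem 1

We use Nesterov's chain function [5], split between two teams as in [10], and reveal it level by level as in [6]. The new element is a *decoy* user. Its innovations have exactly the same norms as those of a user who carries the next direction of the chain, but its upload reveals nothing about that direction.

### A. The Hard Instances

Let $q=2\lfloor n/10\rfloor$, so that $n/10<q\le n/5$. Form teams $\mathcal T_0$ and $\mathcal T_1$ of $2q$ users each. This leaves $n_0\ge n/5$ other users. Define

$$\lambda=\frac L{2\sqrt m},\quad c=\frac{\lambda q}n,\quad M=\sqrt{2m-1},\quad s=\sqrt{\frac{2\mu}c},\quad h=\Big\lfloor\frac Uq\Big\rfloor+1,\quad R=h+\lceil\sqrt\kappa\,\rceil .$$

Let $\zeta\in(0,1)$ solve $(1-\zeta)^2=s^2\zeta$. Using the bounds on $q$ and $\zeta+1/\zeta=2+s^2\le2\cosh s$, we obtain

$$\frac{20}\kappa\le s^2\le\frac{40\sqrt m}\kappa,\qquad e^{-s}\le\zeta\le\frac1{1+s},\qquad 1-\zeta\le s. \tag{6}$$

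Also define

$$\beta=\frac{2\mu}{1-\zeta}=2\mu+c(1-\zeta)=\frac{c(1-\zeta)}\zeta. \tag{7}$$

For $\mathcal Q$ and $\mathcal G$, let $\phi(t)=t^2/2$. For $\mathcal C$, let $\phi$ be the Huber function with $\phi(0)=0$ whose derivative is $t$ clipped to $[-(1-\zeta),1-\zeta]$. Set $\phi_r(t)=\zeta^{2(r-1)}\phi(t/\zeta^{r-1})$. Each $\phi_r$ is convex and nonnegative, and $\phi_r'$ is $1$-Lipschitz with $\phi_r'(0)=0$.

Level $r\in\{1,\dots,R\}$ belongs to team $\mathcal T_{r\bmod2}$. At this level, a set $\mathcal D_r$ of $q$ team members are decoys, and the other $q$ are *carriers*. Take an orthonormal family consisting of $v_0,\dots,v_R$ and the vectors $w_{r,j}$ for $j\in\mathcal D_r$. The loss of a team member $j$ is the sum, over its team's levels, of the *links*

$$\begin{cases}
\lambda\,\phi_r(\langle v_{r-1}-v_r,x\rangle) & \text{for a carrier},\\[2pt]
\dfrac\lambda{\sqrt m}\,\phi_r(\langle v_{r-1}-Mw_{r,j},x\rangle) & \text{for a decoy in }\mathcal Q\text{ or }\mathcal C,\\[6pt]
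\pm\sqrt2\,\lambda\,\phi_r(\langle v_{r-1},x\rangle) & \text{for a decoy in }\mathcal G.
\end{cases} \tag{8}$$

In the last case, half of the decoys of each level take each sign, so they cancel in $f$. Each of the other $n_0$ users holds

$$\frac n{n_0}\left(\frac{\mu_0}2\|x\|^2+\frac{\beta-\mu_0}2\langle v_R,x\rangle^2-\beta\langle v_0,x\rangle\right), \tag{9}$$

where $\mu_0$ is given by the next lemma.

### B. Combining the Two Lemmas

The following facts are proved in Appendices A and B.

**Lemma 1.** *There is $\mu_0\in[\mu,2\mu]$, independent of the roles and directions, such that every instance above belongs to its class and has $f(0)>f^*$. Moreover, every $\hat x$ orthogonal to $v_h,\dots,v_R$ satisfies*

$$f(\hat x)-f^*\ge\frac{\zeta^{2h}}{16}\,(f(0)-f^*).$$

**Lemma 2.** *Let $d\ge T+2U+n\sqrt\kappa$. For every protocol with budgets $(T,U)$, the roles and directions can be chosen so that its output is orthogonal to $v_h,\dots,v_R$.*

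By the lemmas and (6), $\epsilon$-accuracy forces $16\epsilon\ge e^{-2sh}$. Since $2s\le13m^{1/4}/\sqrt\kappa$, we get

$$h\ge\frac{\sqrt\kappa}{13\,m^{1/4}}\ln\frac1{16\epsilon}.$$

Finally, $U\ge q(h-1)\ge\frac n{10}(h-1)$, which proves (4). ∎

## VII. Proof of Theorem 2

We need two facts, proved in Appendices C and D.

**Lemma 3.** *With the definitions (3), $\frac{2\mu}3\Pi\preceq H\preceq\bar L\Pi$.*

**Lemma 4.** *Let the $A_j$ be any symmetric matrices with $\|A_j\|^2\le1/2$, and let $\Pi=I+\sum_jA_j^2$. Algorithm 1 makes at most $106n$ refreshes and returns $u$ with $\|u-\Pi^{-1}\xi\|_\Pi\le\frac14\|\Pi^{-1}\xi\|_\Pi$.*

### A. Controlling the Inner Errors

Fix an epoch and define

$$\bar z^k=x^0-\Pi^{-1}\sum_{i\le k}\alpha_i\nabla f(y^i),\qquad \delta_k=\|\bar z^k-\bar z^{k-1}\|_\Pi,\qquad e_k=\|z^k-\bar z^k\|_\Pi .$$

Then $e_0=0$ and $\Pi^{-1}\xi^k=\bar z^k-z^{k-1}$. Lemma 4 gives $e_k\le(\delta_k+e_{k-1})/4$. Viewing $e$ and $\delta$ as vectors in $\mathbb R^K$, we obtain $\|e\|\le\|\delta\|/3$. Since $\|z^k-z^{k-1}\|_\Pi\le\delta_k+e_k+e_{k-1}$, it follows that

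$$\sum_k\delta_ke_k\le\frac13\|\delta\|^2,\qquad \sum_k\|z^k-z^{k-1}\|_\Pi^2\le\frac{25}9\|\delta\|^2. \tag{10}$$

### B. Progress in One Epoch

Let $B_k=\sum_{i\le k}\alpha_i=k(k+1)/(40\bar L)$. Then $\theta_k=\alpha_k/B_k$ and $\bar LB_k\theta_k^2\le1/10$. We also have $x^k-y^k=\theta_k(z^k-z^{k-1})$ and

$$B_k(x^k-y^k)=B_{k-1}(x^{k-1}-y^k)+\alpha_k(x^*-y^k)+\alpha_k(z^k-x^*).$$

Expand $f(x^k)$ around $y^k$ and bound the quadratic term by $H\preceq\bar L\Pi$. Applying convexity to the first two terms of the last display gives

$$B_k(f(x^k)-f^*)\le B_{k-1}(f(x^{k-1})-f^*)+\alpha_k\langle\nabla f(y^k),z^k-x^*\rangle+\frac1{20}\|z^k-z^{k-1}\|_\Pi^2 .$$

Because $\alpha_k\nabla f(y^k)=\Pi(\bar z^{k-1}-\bar z^k)$, the middle term is at most

$$\tfrac12\|\bar z^{k-1}-x^*\|_\Pi^2-\tfrac12\|\bar z^k-x^*\|_\Pi^2-\tfrac12\delta_k^2+\delta_ke_k .$$

Sum over $k$ and use (10). The coefficient of $\|\delta\|^2$ is $-\frac12+\frac13+\frac5{36}<0$. Together with Lemma 3, this yields

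$$f(x^K)-f^*\le\frac{\|x^0-x^*\|_\Pi^2}{2B_K}\le\frac{60\bar L}{\mu K^2}(f(x^0)-f^*)\le\frac12(f(x^0)-f^*).$$

Each epoch halves the gap, so the output is $\epsilon$-accurate.

### C. Counting the Uploads

One step of Algorithm 2 uses $n$ uploads for the gradient, $2n$ for the product with $\Pi$, and at most $212n$ in Algorithm 1. Since $K\le10.22\sqrt\kappa/m^{1/4}$, the bound on $U$ follows. Every broadcast is followed by an upload, except the initial one and the last one in each call of Algorithm 1. Hence $T\le2U$. ∎

## VIII. A Further Analysis of the Triggering Condition

A carrier and a decoy in (8) have innovations of equal length, but these make different angles with the step that caused them. On $\mathcal Q$, seeing this angle is enough to match random selection.

**Proposition 1.** *Suppose that users are tested by the score*

$$\langle\nabla f_j(u)-\nabla f_j(u_j),\,u-u_j\rangle \tag{11}$$

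*instead of the innovation norm. Then a deterministic method is $\epsilon$-accurate on $\mathcal Q$ with $O((n+\sqrt{n\kappa})\lceil\log_2(1/\epsilon)\rceil)$ uploads.*

*Proof.* Let $m=\min\{n,\kappa\}$ and $\gamma'=m/(2nL)$. Run both algorithms with $A_j=(\gamma'H_j)^{1/2}$ and $\bar L=2L/m$. Then $\|A_j\|^2\le1/2$, and $\Pi=I+\frac m{2L}H$ satisfies both inequalities of Lemma 3.

No matrix square root has to be computed. The number $\|\Delta_j\|^2$ equals $\gamma'$ times (11), the vector $A_j\Delta_j$ equals $\gamma'(\nabla f_j(u)-\nabla f_j(u_j))$, and $E$ is updated by (13) below. Section VII now applies with $K=O(\sqrt{\kappa/m})$. ∎

This is the rate that accelerated dual coordinate ascent [14] reaches, up to logarithms, by random sampling. By Theorem 1, no protocol of Definition 1 attains it.

## IX. Conclusion

In the worst case, deterministic selection by innovation norms saves a factor of order $\min\{n,\kappa\}^{1/4}$ on least squares. It saves only a constant when individual losses may be nonconvex. Both statements are tight, so further worst-case gains require randomness or a more informative score, such as (11).

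We have not determined the complexity for general convex losses, which lies between $n\kappa^{1/3}+n^{3/4}\sqrt\kappa$ and $n\sqrt\kappa$ per digit. Our lower bound also leaves open whether the randomness of mini-batch sampling can help a norm trigger.

## Appendix A: Proof of Lemma 1

*1) The minimizer.* We choose $\mu_0$ and $\omega$ so that $\nabla f$ vanishes at

$$x^*=\sum_{r=0}^R\zeta^rv_r+\omega\sum_{r=1}^R\sum_{j\in\mathcal D_r}\zeta^{r-1}w_{r,j}.$$

At this point, $\phi_r'$ equals $\zeta^{r-1}(1-\zeta)$ on a carrier's link. For $\mathcal Q$ and $\mathcal C$, put $\nu=\phi'(1-M\omega)/\sqrt m$. By (7)–(9),

$$\begin{aligned}
\langle\nabla f(x^*),v_r\rangle&=\zeta^r(\mu_0+c\nu-2\mu),\qquad 0\le r<R,\\
\langle\nabla f(x^*),v_R\rangle&=\beta\zeta^R-c(1-\zeta)\zeta^{R-1}=0,\\
\langle\nabla f(x^*),w_{r,j}\rangle&=\zeta^{r-1}(\mu_0\omega-cM\nu/q).
\end{aligned}$$

The gradient has no other components. For $\mathcal G$, the terms containing $\nu$ are absent, and we take $\mu_0=2\mu$ and $\omega=0$.

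For $\mathcal Q$ and $\mathcal C$, set $\mu_0=2\mu-c\nu$, viewed as a function of $\omega$. The continuous function $\mu_0\omega-cM\nu/q$ is negative at $\omega=0$ and positive at $\omega=1/M$. Choose a root in between. At this root $\nu>0$, and hence $0<\mu_0<2\mu$. We check that $\mu_0\ge\mu$ in each case.

- If $m=n$, then $c\nu=\mu_0\omega q/M\le\mu_0q/M^2\le\mu_0$, so $2\mu\le2\mu_0$.
- If $m=\kappa$ in class $\mathcal Q$, then $c\nu\le c/\sqrt m\le L/(10m)\le\mu$.
- If $m=\kappa^{2/3}$ in class $\mathcal C$, then $\phi'\le1-\zeta\le s$, so $c\nu\le\sqrt{2\mu c/m}\le\mu\sqrt{\kappa/(5m^{3/2})}\le\mu$.

*2) Membership in the class.* The links of one user act on mutually orthogonal directions. Their smoothness constants are $2\lambda$, $\lambda(1+M^2)/\sqrt m=L$, or $\sqrt2\lambda$, all at most $L$. Since $\beta\ge2\mu\ge\mu_0$, the loss (9) is convex. Its smoothness constant is at most $5\beta\le10\mu+\lambda\le L$.

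All links are convex, except the decoys of $\mathcal G$, which cancel. Hence $f$ is $\mu$-strongly convex and $x^*\ne0$ is its minimizer. In class $\mathcal Q$, all losses are quadratic.

*3) The gap.* We have $f(0)=0$ and $f(x)\ge-\beta\langle v_0,x\rangle$. Therefore $0<f(0)-f^*\le\beta$. By (6), $\zeta^{\sqrt\kappa}\le1/(1+s\sqrt\kappa)\le1/2$. If $\hat x$ is orthogonal to $v_h,\dots,v_R$, strong convexity gives

$$f(\hat x)-f^*\ge\frac\mu2\sum_{r=h}^R\zeta^{2r}\ge\frac{\mu\zeta^{2h}}{4(1-\zeta^2)}\ge\frac{\beta\zeta^{2h}}{16}. \qquad ∎$$

## Appendix B: Proof of Lemma 2

*1) The adversary.* We fix roles and directions while the protocol runs. Whenever a direction is fixed, it is chosen orthogonal to all directions already fixed and to all points already broadcast. At the start, only $v_0$ is fixed and the *current level* is $r=1$.

Selected users are processed one at a time. Suppose a selected user belongs to the team of level $r$ and has no role there yet. It becomes a decoy and $w_{r,j}$ is fixed. In class $\mathcal G$, successive decoys receive alternating signs. Once the level has $q$ decoys, the other team members become carriers, $v_r$ is fixed, and $r$ increases by one. Each upload creates at most one decoy, so always $r\le h$.

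There are at most $(R+1)(q+1)\le1.5U+0.3n(3+\sqrt\kappa)$ directions. The dimension therefore leaves room for all of them, the $T$ broadcast points and the output.

*2) Consistency.* At any moment, a *completion* is a choice of the remaining roles and directions that gives an instance of Section VI-A, with the remaining directions orthogonal to all points broadcast so far. Fix a completion and such a point $x$.

Links above level $r$ have argument zero at $x$ and contribute nothing to the gradients. The same holds for the $v_R$ term of (9). Links below level $r$, and those of the decoys already appointed at level $r$, are fixed. Thus only the gradients of undecided members of the current team can depend on the completion.

For such a user, the level-$r$ link contributes $\lambda\phi_r'(\langle v_{r-1},x\rangle)\,a$ to the gradient, where

$$a\in\Big\{v_{r-1}-v_r,\ \ \frac{v_{r-1}-Mw_{r,j}}{\sqrt m},\ \ \pm\sqrt2\,v_{r-1}\Big\}. \tag{12}$$

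The vector $a$ is the same for all points broadcast so far. In every case, $\|a\|^2=2$ and $a$ is orthogonal to the directions of the user's earlier links. The user's Gram matrix is therefore the same in all completions.

An uploading user is never undecided, because its role is assigned first. So all completions agree on every answer, and the adversary gives this common answer.

*3) The output.* When the protocol stops, $v_h,\dots,v_R$ are still free. Choose a completion in which they are also orthogonal to the output. This instance is a completion at every earlier moment too. Since the protocol is deterministic, it produces the same transcript and output on this instance. ∎

## Appendix C: Proof of Lemma 3

We have $\frac1n\sum_jH_j^2-H^2=\frac1n\sum_j(H_j-H)^2\succeq0$ and $n\gamma^2=1/(4\bar L^2)$. Hence

$$\bar L\Pi-H\succeq\bar LI+\frac{H^2}{4\bar L}-H=\frac{(H-2\bar LI)^2}{4\bar L}\succeq0 .$$

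On the other hand, $H_j^2\preceq LH_j$ and $\mu I\preceq H$. Therefore $\mu\Pi\preceq H+\frac m{2\kappa}H\preceq\frac32H$. ∎

## Appendix D: Proof of Lemma 4

If $\xi=0$, the state stays zero and there are $n$ refreshes. Assume $\xi\ne0$.

*1) Two identities.* Expanding the squares shows that a refresh of user $j$ changes $E$ by

$$-\|\Delta_j\|^2+\|A_j\Delta_j\|^2\le-\tfrac12\|\Delta_j\|^2. \tag{13}$$

It preserves the relation $u+\sum_jA_jp_j=\xi$. This relation also holds for $u^*=\Pi^{-1}\xi$ and $p_j^*=A_ju^*$. Put

$$E^*=\|u^*\|^2+\sum_j\|p_j^*\|^2=\|u^*\|_\Pi^2=\langle\xi,u^*\rangle>0 .$$

The relation gives $\langle u,u^*\rangle+\sum_j\langle p_j,p_j^*\rangle=E^*$ and $u-u^*=\sum_jA_j(p_j^*-p_j)$. Since $\Delta_j=A_j(u-u^*)+p_j^*-p_j$, we obtain

$$E-E^*=\|u-u^*\|^2+\sum_j\|p_j-p_j^*\|^2=\sum_j\langle\Delta_j,p_j^*-p_j\rangle. \tag{14}$$

In particular, $E\ge E^*$. By (13), each refresh in Step 2 of stage $\sigma$ multiplies $E$ by at most $1-1/(34\sigma)$. Every stage therefore ends.

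*2) Decay across stages.* Let $E_\sigma$ be the value of $E$ after stage $\sigma$. Initially, $E_0=\|\xi\|^2\le\|\Pi\|E^*\le8nE^*$.

After stage $\sigma$, where $0\le\sigma<n$, we have $\sum_{j\in\mathcal S}\|\Delta_j\|^2\le E_\sigma/17$, and $p_j=0$ for $j\notin\mathcal S$. Let $\Delta_{\max}=\max_{j\notin\mathcal S}\|\Delta_j\|$. Split the last sum in (14) according to membership in $\mathcal S$. The Cauchy–Schwarz inequality gives

$$E_\sigma-E^*\le\frac{E_\sigma}4+\Delta_{\max}\sqrt{nE^*}.$$

If $E_\sigma\ge4E^*$, then $\Delta_{\max}^2\ge E_\sigma^2/(4nE^*)$. In that case, Step 1 of the next stage and (13) give $E_{\sigma+1}\le E_\sigma-E_\sigma^2/(8nE^*)$, and so

$$\frac1{E_{\sigma+1}}\ge\frac1{E_\sigma}+\frac1{8nE^*}.$$

Once $E$ falls below $4E^*$, it stays there. In either case,

$$E_\sigma\le\frac{8nE^*}{\sigma+1},\qquad 0\le\sigma<n. \tag{15}$$

*3) Number of refreshes.* Let $\Lambda_\sigma=\ln(E_\sigma/E^*)\ge0$. Step 2 of stage $\sigma$ makes at most $34\sigma(\Lambda_{\sigma-1}-\Lambda_\sigma)$ refreshes. Summation by parts and (15) bound the total number of refreshes by

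$$n+34\sum_{\sigma=0}^{n-1}\Lambda_\sigma\le n+34\ln\frac{(8n)^n}{n!}\le n+34n\ln(8e)\le106n .$$

*4) Accuracy.* At termination, put $V=\sum_j\|\Delta_j\|^2$, so that $17V\le E$. By (14) and Cauchy–Schwarz, $E-E^*\le V$. Hence $V\le E^*/16$. Finally, $\Pi(u-u^*)=\sum_jA_j\Delta_j$, which gives

$$\|u-u^*\|_\Pi^2=\sum_j\langle A_j(u-u^*),\Delta_j\rangle\le\|u-u^*\|_\Pi\sqrt V .$$

Thus $\|u-u^*\|_\Pi\le\frac14\|u^*\|_\Pi$. ∎
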